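# Self-Directed Learning of Classes That Are Easy to Teach on Every Sub-Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David and Eiron showed that a concept class may be easy to teach and yet arbitrarily hard for a self-directed learner. We ask whether this can happen when the class remains easy to teach on every subset of its domain, and we show that it cannot. If $s$ examples suffice on every sub-domain, that is, if the star number is at most $s$, then a self-directed learner needs only $O(s^2\log^3 s)$ mistakes, whatever the size of the class. The learner is generic and deterministic, and runs in time polynomial in the matrix of the class.

We also show that the greedy algorithm of Ben-David and Eiron has a mistake bound that depends only on $s$, but that this bound is exponential, even on classes that can be learned with five mistakes. Finally, we show that for bounded $s$ their trade-off between queries and mistakes is nearly tight.

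**Keywords:** mistake-bound learning, self-directed learning, teacher-directed learning, star number

## 1. Introduction

In the *self-directed* model (Goldman, Rivest, & Schapire, 1993; Goldman & Sloan, 1994), a learner repeatedly picks a point, predicts its label and is told the correct one. As in the on-line model of Littlestone (1988), it pays only for wrong predictions. Much of the work on this model compares such a learner with a teacher who knows the target. We consider three measures of a concept class $\mathcal C$:

- The *self-directed complexity* $M_{\rm sd}(\mathcal C)$ is the optimal worst-case number of mistakes.
- The *teacher-directed complexity*, or teaching dimension, $M_{\rm td}(\mathcal C)$ (Goldman & Kearns, 1995) is the number of examples a teacher needs in order to single out the worst target.
- The *hereditary teacher-directed complexity* $s(\mathcal C)$ is the maximum of $M_{\rm td}$ over all restrictions of $\mathcal C$ to subsets of the domain. It equals the *star number* of Hanneke & Yang (2015), which governs the label complexity of noise-free active learning.

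Ben-David & Eiron (1998, Corollary 6) proved that no function of $M_{\rm td}$ bounds $M_{\rm sd}$. Their teacher, however, relies on a few particular points for each target, and its advantage disappears when suitable points are deleted (Example 1 below). This suggests a question. *If a class can be taught cheaply whichever points are available, can it be learned cheaply without a teacher?*

We give a positive answer with a polynomial bound:
$$M_{\rm sd}(\mathcal C)=O\big(s^2\log^3(s+1)\big),\qquad s=s(\mathcal C).$$
The freedom to choose points is essential, since thresholds on a line have $s=2$ and an unbounded on-line mistake bound. The class of all subsets of $s$ points has $M_{\rm sd}=s$, so the best exponent lies between 1 and 2. We do not determine it.

The question does not seem to have been considered before. Devulapalli & Hanneke (2024) study the maximum of $M_{\rm sd}$ over sub-domains, the *self-directed dimension*, and compare it with the ordinary teaching dimension. Our bound applies to their parameter as well. Kuhlmann (1999) showed that $M_{\rm sd}$ is unbounded on intersection-closed classes of bounded VC-dimension. Devale, Phillips, & Ramaswami (2026) deduce that a one-sided version of the star number does not bound it either.

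The closest earlier result is graph-theoretic. Atminas (2017, Theorem 2.1) proved that if a bipartite graph has no large induced matching or co-matching, then each side can be split into boundedly many parts so that neighborhoods are nested between any two parts (see also Li, 2026, on these graphs). One can deduce that $M_{\rm sd}$ is bounded by some function of $s$, but the resulting bound is doubly exponential.¹ Our proof shares a covering step with his. The polynomial bound comes from carrying out exponentially many such steps together and paying for only a few of them.

Section 3 proves the main theorem. In Section 4 we show that the worst-case mistake bound of the greedy algorithm of Ben-David and Eiron lies between $2^{\Omega(s)}$ and $2^{O(s\log s)}$. Section 5 gives an approximate converse to their trade-off between queries and mistakes.

## 2. Preliminaries

### 2.1. Basic definitions

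Let $\mathcal X$ be a finite set and let $\mathcal C$ be a class of at least two subsets of $\mathcal X$. A point is *positive*, or has label 1, if it lies in the target concept. We write $\mathcal C|_Y=\{c\cap Y:c\in\mathcal C\}$ for the class of *traces* on $Y$. The symbol $\log$ denotes the logarithm to base 2.

The *version space* $V$ is the set of concepts consistent with the labels seen so far. A point is *known positive* if it lies in every concept of $V$. It is *undecided* if it lies in some concepts of $V$ but not in all. Learning ends when $|V|=1$, and $M_{\rm sd}(\mathcal C)$ is the least worst-case number of mistakes of a deterministic learner. If one of our procedures calls for a point that has already been queried, it uses the recorded label at no cost.

A *teaching set* for $c$ is a set of points on which no other concept agrees with $c$. The quantity $M_{\rm td}(\mathcal C)$ is the maximum, over $c\in\mathcal C$, of the least size of a teaching set for $c$.

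**Definition 1.** $s(\mathcal C)\stackrel{\triangle}{=}\max_{Y\subseteq\mathcal X}M_{\rm td}(\mathcal C|_Y)$.

We use Sauer's lemma (Sauer, 1972): a class with more than $\sum_{j<m}\binom{|Y|}{j}$ traces on $Y$ shatters an $m$-element subset of $Y$. Given the traces, such a subset can be found in polynomial time.² We also use the estimate $\sum_{j\le\alpha u}\binom uj\le 2^{H(\alpha)u}$ for $\alpha\le 1/2$, where $H$ is the binary entropy function.

### 2.2. Stars, matchings and co-matchings

**Definition 2.** Points $x_1,\dots,x_m$ and concepts $c_1,\dots,c_m\in\mathcal C$ form

- a *matching* if $x_j\in c_i$ exactly when $i=j$;
- a *co-matching* if $x_j\in c_i$ exactly when $i\ne j$;
- a *star* with center $c_0\in\mathcal C$ if $c_i$ disagrees with $c_0$ on $x_j$ exactly when $i=j$.

We call $m$ the size. The largest sizes of a matching and of a co-matching are denoted by $a(\mathcal C)$ and $b(\mathcal C)$.

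The facts in this subsection are known, and we prove them for completeness. For Observation 1 see Hanneke & Yang (2015) and Hanneke (2024).

**Observation 1.** *The largest size of a star is $s(\mathcal C)$, and*
$$\max\{a(\mathcal C),b(\mathcal C)\}-1\le s(\mathcal C)\le a(\mathcal C)+b(\mathcal C).$$

**Proof:** A minimal teaching set in $\mathcal C|_Y$ is the point set of a star, because each of its points is the only one that excludes some concept. Conversely, if $Y$ is the point set of a star, then teaching its center in $\mathcal C|_Y$ requires all of $Y$.

A matching or co-matching of size $m$ gives a star on $x_1,\dots,x_{m-1}$ with center $c_m$. In a star, the points outside the center give a matching and those inside give a co-matching. □

**Example 1.** The class $\mathcal C_0^d$ of Ben-David & Eiron (1998) consists of all subsets of $d$ points. The matrix of $\mathcal C_n^d$, whose rows are the concepts, is
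$$\begin{pmatrix}\mathcal C_{n-1}^d&\mathbf 1&\mathbf 0\\ \mathbf 0&\mathcal C_{n-1}^d&\mathbf 1\\ \mathbf 1&\mathbf 0&\mathcal C_{n-1}^d\end{pmatrix}.$$
They show that $M_{\rm sd}(\mathcal C_n^d)\ge n+d$, while $M_{\rm td}(\mathcal C_n^d)$ is bounded independently of $n$. A matching in the last diagonal block can be extended by a row of the first block row and a column of the second block column. Hence $s(\mathcal C_n^d)\ge n+d-1$.

In the rest of this section and in Section 3 we write $a=a(\mathcal C)$ and $b=b(\mathcal C)$. Both are at least 1. Parts 1 and 2 of the next lemma are Observations 2.8 and 2.9 of Atminas (2017). For part 3 see Hanneke (2024) and Devale et al. (2026).

**Lemma 1.**

1. *Every union of concepts is the union of at most $a$ of them.*
2. *Every intersection of concepts is the intersection of at most $b$ of them.*
3. *The class of all unions of concepts has VC-dimension at most $a$.*

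**Proof:** In a minimal subfamily with the given union, each member contains a point that lies in no other member. This gives a matching, and proves part 1. Part 2 follows by taking complements.

If the unions shatter $Y$, then every singleton of $Y$ is the trace of a union, and therefore of a single concept. This gives a matching of size $|Y|$. □

The following argument appears, for a vertex of minimum degree, in the proof of Lemma 2.10 of Atminas (2017).

**Lemma 2.** *Let $V'\subseteq V\subseteq\mathcal C$, and let $x$ lie in every concept of $V'$. Let $Z$ be a set of points that are undecided in $V'$, each lying in at least as many concepts of $V$ as $x$ does. Then $Z$ is covered by at most $a$ concepts of $V$ that omit $x$.*

**Proof:** Let $y\in Z$. Some concept of $V'$ contains $x$ but not $y$. By the assumption on the counts, some concept of $V$ contains $y$ but not $x$. Now apply Lemma 1(1). □

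## 3. Self-directed complexity and the star number

A learning algorithm is *generic* if it receives the matrix of $\mathcal C$ as part of its input.

**Theorem 1.** *There is a deterministic generic self-directed algorithm that runs in time polynomial in $|\mathcal C|$ and $|\mathcal X|$ and makes*
$$O\big(ab\,\log^2(2a)\,\log(2ab)\big)$$
*mistakes on every target.*

Lemma 2 suggests a strategy. The learner queries a point lying in the fewest concepts and predicts 0. After a mistake, the undecided points split into at most $a$ cells, and on each cell the largest co-matching is smaller than before. Treating the cells one at a time gives a bound of about $a^b$ mistakes.

We instead treat all cells together. We show that the learner can establish that a fraction $g$ of the pending queries are positive while making only about $ag$ mistakes.

To give the queries weights we use multisets. A *multiset* is a finite set of *elements*, each of which is a copy of a point of $\mathcal X$ and has the same label as that point. Thus $|c\cap Q|$ counts the points of $c$ in $Q$ with multiplicity.

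### 3.1. Sparse concepts

We need two facts about concepts that contain few elements of a multiset. The first is that some point belongs to none of them.

**Lemma 3.** *Let $Q$ be a nonempty multiset covered by the concepts of $V\subseteq\mathcal C$. There is an $x\in Q$ such that every $c\in V$ containing $x$ satisfies $|c\cap Q|\ge|Q|/a$.*

**Proof:** Otherwise the concepts with $|c\cap Q|<|Q|/a$ cover $Q$. By Lemma 1(1), at most $a$ of them cover $Q$, which is impossible. □

The second is that they cannot shatter many large disjoint sets.

**Lemma 4.** *Let $Q$ be a multiset, and let $F\subseteq\mathcal C$ satisfy $|c\cap Q|\le L$ for all $c\in F$. Suppose that $F$ shatters each of $t\ge1$ disjoint sets $B_1,\dots,B_t\subseteq Q$ of $m\ge1$ elements. Then*
$$tm^2<1600\,aL.$$

**Proof:** We show that unions of concepts have many traces on a suitable union of the $B_i$.

Since some member of $F$ contains $B_1$, we have $m\le L$. Put $q=\lceil tm/(16L)\rceil$, so that $1\le q\le t$, and put $u=qm$. For each $i$ and each $A\subseteq B_i$, fix $c_{i,A}\in F$ with $c_{i,A}\cap B_i=A$.

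Choose a uniformly random $q$-element set $I\subseteq\{1,\dots,t\}$, and independent uniformly random sets $A_i\subseteq B_i$. Let
$$B=\bigcup_{i\in I}B_i,\qquad A=\bigcup_{i\in I}A_i,\qquad U=B\cap\bigcup_{i\in I}c_{i,A_i}.$$
Then $A\subseteq U$. We claim that $\mathbb E|U\setminus A|\le u/8$.

If $q=1$, then $U=A$. Otherwise $t\ge2$. Given that $i\in I$, every other index belongs to $I$ with probability $(q-1)/(t-1)$. Each $c_{i,A_i}$ contains at most $L$ elements of $Q$, so
$$\mathbb E|U\setminus A|\le qL\,\frac{q-1}{t-1}\le qL\cdot\frac{tm}{16L}\cdot\frac2t=\frac u8 .$$

Fix an $I$ for which the conditional expectation is at most $u/8$. The set $A$ is now uniform among the $2^u$ subsets of $B$. By Markov's inequality, at least half of them satisfy $|U\setminus A|\le u/4$. A single value of $U$ accounts for at most $2^{H(1/4)u}\le2^{0.82u}$ of these. Hence unions of concepts have at least $2^{0.18u-1}$ traces on $B$.

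Suppose that $u\ge100a$. By Lemma 1(3) and Sauer's lemma, the number of these traces is at most $2^{H(0.01)u}\le2^{0.09u}$. This is less than $2^{0.18u-1}$, since $u\ge100$. Therefore $u<100a$, and $tm^2\le16Lu<1600aL$. □

### 3.2. Charging mistakes to positive points

The next lemma is the main step. Its mistake bound has no additive term, so the procedure can be called any number of times.

**Lemma 5.** *There is a number $\lambda=O(a\log(2a)\log(2ab))$, depending only on $a$ and $b$, with the following property. Let $V$ be the current version space, and let $P$ be a multiset of $n$ undecided points, where $1\le n\le(2a)^b$. There is a procedure that queries at least one point of $P$ and makes at most $\lambda g$ mistakes, where $g$ is the fraction of the elements of $P$ that are known positive when it stops.*

*Given $a$, $b$ and the multiplicities in binary, the procedure runs in polynomial time.*

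**Proof:** Set
$$T=\lceil\log(4a)\rceil,\qquad \gamma_i=2^{-i},\qquad m_i=\lceil3200\,aT\gamma_i\rceil,$$
$$\varepsilon=\frac1{16ab},\qquad R=\left\lceil\frac{2a}{\varepsilon}\ln\big((2a)^b+1\big)\right\rceil .$$
We have $\gamma_T\le1/(4a)$. For $i<T$ we have $\gamma_i>1/(4a)$, and hence $m_i\le6400\,aT\gamma_i$. Also, $\log(R+1)=O(\log(2ab))$.

*Nets.* Following the idea of Haussler & Welzl (1987), call a set $Y$ of points of $Q\subseteq P$ a *net* for $Q$ if any two concepts of $V$ that agree on $Y$ differ on at most $\varepsilon n$ elements of $Q$.

A net of size at most $R$ can be found greedily. By Lemma 1(3) and Sauer's lemma, there are at most $(n+1)^{2a}$ pairs of traces on $Q$. Among the pairs that differ on more than $\varepsilon n$ elements and are not yet separated, some point separates at least an $\varepsilon$ fraction. After $R$ such choices, fewer than $(n+1)^{2a}e^{-\varepsilon R}\le1$ pairs remain.

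*Preparation.* Before making any query, we construct multisets $P=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_T$. Given $Q_i$ with $i<T$, let
$$F_i=\{c\in V:|c\cap Q_i|\le\gamma_in\}.$$
Start with $Q=Q_i$ and repeat the following step. Compute a net $Y$ for $Q$ of size at most $R$.

- If $F_i$ has at most $(R+1)^{m_i}$ traces on $Y$, set $Q_{i+1}=Q$ and $Y_i=Y$, and stop.
- Otherwise, use Sauer's lemma to find $m_i$ points of $Y$ shattered by $F_i$. Remove from $Q$ as many disjoint copies of this set as possible.

Each removal exhausts the copies of some point, so there are at most $|\mathcal X|$ removals. Suppose that $t$ disjoint shattered sets are removed in all. Lemma 4, applied to $Q_i$ and $F_i$, gives
$$|Q_i\setminus Q_{i+1}|=tm_i\le\frac{1600\,a\gamma_in}{m_i}\le\frac n{2T}.$$
Consequently $|Q_T|\ge n/2$.

*Queries.* Take the point $x\in Q_T$ given by Lemma 3 for $V$, and predict 0 on it. If the prediction is correct, stop. No mistake has been made, so the required bound holds.

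Otherwise the target $c$ satisfies
$$|c\cap Q_T|\ge\frac n{2a}>\gamma_Tn.\tag{1}$$
In this case perform stages $i=T-1,T-2,\dots,0$, as follows.

In stage $i$, run the Halving algorithm on $Y_i$, with the traces $F_i|_{Y_i}$ as candidates. That is, query the points of $Y_i$ in turn, predict with the majority of the remaining candidates, and discard the candidates that are wrong. The stage ends early if no candidate remains. It makes at most $m_i\log(R+1)+1$ mistakes. After the stage, stop the procedure if at least $\gamma_in/4$ elements of $P$ are known positive.

*The stopping condition is met.* Let $i$ be the largest index in $\{0,\dots,T\}$ with $|c\cap Q_i|\le\gamma_in$. The index 0 qualifies, and $i<T$ by (1). Thus
$$c\in F_i\qquad\text{and}\qquad|c\cap Q_{i+1}|>\gamma_in/2 .$$
Suppose that stage $i$ is reached. The trace of $c$ is never discarded, so all labels on $Y_i$ are obtained. Since $Y_i$ is a net for $Q_{i+1}$, every concept that is still consistent omits at most $\varepsilon n$ elements of $c\cap Q_{i+1}$.

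By Lemma 1(2), the set of known positive points is the intersection of at most $b$ such concepts. It therefore omits at most
$$b\varepsilon n=\frac n{16a}<\frac{\gamma_in}4$$
elements of $c\cap Q_{i+1}$. More than $\gamma_in/4$ elements are thus known positive, and the procedure stops.

*The number of mistakes.* If the procedure stops after stage $j$, then $g\ge\gamma_j/4$. The number of mistakes is at most
$$1+\sum_{i=j}^{T-1}\big(m_i\log(R+1)+1\big)\le3\log(R+1)\sum_{i=j}^{T-1}m_i\le38400\,aT\gamma_j\log(R+1).$$
We may therefore take $\lambda=153600\,aT\log(R+1)$.

All steps can be carried out on the distinct points and their multiplicities. Since $a,b\le|\mathcal X|$, they take polynomial time. □

### 3.3. The generic algorithm

The algorithm keeps a partition of the undecided points into nonempty *cells*. Each cell $Z$ has a *level* $\ell(Z)$ and a *weight* $w(Z)=(2a)^{b-1-\ell(Z)}$.

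**Algorithm 1.**

1. Put all undecided points in one cell of level 0.
2. Let $V$ be the version space. In each cell $Z$, choose a point $x_Z$ that lies in the fewest concepts of $V$.
3. Run the procedure of Lemma 5 on the multiset containing $w(Z)$ copies of each $x_Z$.
4. Delete from the cells all points that are no longer undecided, and discard empty cells.
5. For each remaining cell $Z$ whose point $x_Z$ is now known positive, cover $Z$ by at most $a$ concepts of $V$ that omit $x_Z$. Split $Z$ into at most $a$ nonempty cells of level $\ell(Z)+1$, each contained in one of these concepts.
6. If any cell remains, return to step 2.

In step 5, $V$ is still the version space recorded in step 2, and the cover exists by Lemma 2.

**Claim 1.** *For every cell $Z$ of level $\ell$ there is a co-matching $x_1,\dots,x_\ell$, $c_1,\dots,c_\ell$ in $\mathcal C$ whose points are known positive and whose concepts all contain $Z$. Moreover, $\ell\le b-1$.*

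**Proof:** The first assertion is trivial at level 0, and it is preserved when points are deleted. Suppose that step 5 creates from $Z$ a cell contained in a concept $c\in V$ that omits $x_Z$. The points $x_1,\dots,x_\ell$ were known positive at step 2, so $c$ contains them. The point $x_Z$ belonged to $Z$ at step 2, so it lies in $c_1,\dots,c_\ell$. Adding $x_Z$ and $c$ gives the required co-matching.

For the second assertion, take $y\in Z$. Since $y$ is undecided, some consistent concept omits it. Adding $y$ and this concept gives a co-matching of size $\ell+1$. □

**Proof of Theorem 1:** By Claim 1, all weights are positive integers. Let $n$ be the total weight, which is initially $(2a)^{b-1}$.

Consider one pass through steps 2–5, and let $g$ be as in Lemma 5. The cells whose chosen points become known positive have total weight $gn$. Each of them either disappears or is replaced by cells of total weight at most half its own. The new total weight is therefore at most $(1-g/2)n\le e^{-g/2}n$. In particular, $n$ never increases, so Lemma 5 always applies.

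Every pass decides at least one point. Hence there are $r\le|\mathcal X|$ passes, after which the target is identified. Let $g_1,\dots,g_r$ be the corresponding fractions. The total weight before the last pass is at least 1, so
$$g_1+\dots+g_{r-1}\le2(b-1)\ln(2a).$$
Since $g_r\le1$, the number of mistakes is at most
$$\lambda\big(2(b-1)\ln(2a)+1\big)=O\big(ab\log^2(2a)\log(2ab)\big).$$

The covers in step 5 are found by discarding redundant concepts one at a time. Thus the algorithm runs in polynomial time when $a$ and $b$ are given. If they are not given, try every pair of values in $\{1,\dots,|\mathcal X|\}$. Simulate the resulting algorithm on every target, under this polynomial time limit. Among the pairs that always identify the target, use one with the smallest mistake bound. □

**Corollary 2.** *If $s(\mathcal C)=s$, then $M_{\rm sd}(\mathcal C|_Y)=O(s^2\log^3(s+1))$ for every $Y\subseteq\mathcal X$. The same bound holds for the self-directed dimension of any class, finite or infinite, with star number $s$.*

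**Proof:** By Observation 1, no finite restriction has a matching or a co-matching of size greater than $s+1$. Apply Theorem 1 to each restriction. □

Neither $a$ nor $b$ can be omitted from Theorem 1. In an intersection-closed class, a co-matching of size $m$ yields a shattered set of size $m-1$. The classes of Kuhlmann (1999) therefore have bounded $b$ and unbounded $M_{\rm sd}$. Taking complements exchanges $a$ and $b$.

## 4. The greedy algorithm

Let $\mathcal G$ denote the first generic algorithm of Ben-David & Eiron (1998, Section 5). It queries an undecided point that splits the version space as unevenly as possible, and predicts with the majority. It too has a mistake bound that depends only on the star number.

**Theorem 3.** *If $s(\mathcal C)=s$, then $\mathcal G$ makes fewer than $(s+1)^s$ mistakes on $\mathcal C$.*

**Proof:** Fix a run with mistakes at $x_1,\dots,x_m$, and let $V_i$ be the version space just before $x_i$ is queried. Exchanging the two labels of a point changes neither the stars nor the balance of any split. We may therefore assume that the target is $\mathcal X$. Matchings then have size at most $s+1$, by Observation 1. Co-matchings have size at most $s$, since each is a star centered at the target.

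By the rule of $\mathcal G$, no point undecided in $V_i$ lies in fewer concepts of $V_i$ than $x_i$ does. By Lemma 2, the points $x_{i+1},\dots,x_m$ are covered by at most $s+1$ concepts of $V_i$ that omit $x_i$.

Let $f(0)=0$ and $f(k)=1+(s+1)f(k-1)$. We claim that for every set $J$ of more than $f(k)$ indices there is a co-matching of size $k+1$, with points indexed by $J$ and concepts in $V_{\min J}$.

Put $i=\min J$. For $k=0$, take $x_i$ and a concept of $V_i$ that omits it. For $k>0$, the cover above gives a concept $c\in V_i$ that omits $x_i$ and contains more than $f(k-1)$ points indexed by $J$. By induction, these points support a co-matching of size $k$ whose concepts lie in $V_{i+1}$, and so contain $x_i$. Adding $x_i$ and $c$ proves the claim.

It follows that $m\le f(s)=((s+1)^s-1)/s$. □

The exponential dependence cannot be avoided. Ben-David & Eiron (1998, Theorem 7) gave classes on which $\mathcal G$ can be forced to make $d+k$ mistakes, where the optimum is $d>k+3$. The next theorem shows that its ratio to the optimum is in fact unbounded.

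**Theorem 4.** *For every $k\ge1$ there is a class with $s\le2k+4$ and $M_{\rm sd}\le5$ on which $\mathcal G$ can be forced to make $2^k$ mistakes.*

**Proof:** Let $m=2^k$, and regard the members of $Y=\{0,\dots,m-1\}$ as $k$-bit numbers. If bit $p$ of $i$ is 0, let $D(i,p)$ be the set of numbers that have 1 in bit $p$ and agree with $i$ in all more significant bits. For fixed $i$, these are at most $k$ intervals, and they partition $\{i+1,\dots,m-1\}$.

The *base sets of level $i<m$* are $\{0,\dots,i-1\}$ and the sets $\{0,\dots,i-1\}\cup D(i,p)$. The only base set of level $m$ is $Y$. There are at most $k+1$ base sets of each level.

We use additional points to give the low levels large multiplicities. Let $W_i=(k+2)^{m-i}$, and let $E$ be an ordered set of $W_0$ new points. Let $G_i$ consist of the initial segments of $E$ of lengths $0,\dots,W_i-1$ and their complements in $E$. Then $|G_i|=2W_i$, and each point of $E$ lies in exactly half of these sets. The *concepts of level $i$* are the unions of a base set of level $i$ with a member of $G_i$.

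*The run of $\mathcal G$.* Take a target of level $m$. Suppose that the version space consists of all concepts of level at least $i$, where $i<m$. Initially this holds with $i=0$.

The points below $i$ are decided, and the points of $E$ split the version space evenly. Every $j>i$ in $Y$ lies in at least $2W_i$ consistent concepts and is omitted by at least $2W_i$. The point $i$ is also omitted by at least $2W_i$. It lies in exactly the concepts of higher level, and these number at most
$$2(k+1)\sum_{j>i}W_j=2(W_i-1).$$
So $\mathcal G$ queries $i$, predicts 0 and errs. This leaves all concepts of level at least $i+1$. By induction, $\mathcal G$ makes $m$ mistakes.

*The optimal learner.* Scan $Y$ in order, predicting 1 at first and then always the previous label. This costs at most three mistakes. Scanning $E$ in the same way costs at most two.

*The star number.* On three ordered points of $E$, the patterns 010 and 101 never occur, and every other pattern differs from one of these in a single place. Hence a star has at most two points in $E$. By Observation 1, it remains to show that matchings and co-matchings of base sets have size at most $k+1$.

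Suppose that a base set omits $y$ and contains a larger point. It then has the form $\{0,\dots,i-1\}\cup D(i,p)$ with $i\le y<\min D(i,p)$. So $y$ agrees with $i$ in bit $p$ and in all more significant bits. The part of the base set above $y$ is therefore $D(y,p)$.

In a matching on points $y_1<\dots<y_t$, the last $t-1$ sets give distinct intervals $D(y_1,p)$. Hence $t\le k+1$.

In a co-matching on $y_1<\dots<y_t$, for each $j<t$ the points $y_{j+1},\dots,y_t$ lie in one interval $D(y_j,p_j)$. If $j<t-1$, then $y_{j+1}$ and $y_t$ agree in bit $p_j$ and all more significant bits, but differ in bit $p_{j+1}$. Thus $p_1,\dots,p_{t-1}$ are of strictly decreasing significance, and again $t\le k+1$. □

## 5. On the number of queries

Let $q_m(\mathcal C)$ be the least worst-case number of queries of a learner that makes at most $m$ mistakes. The trade-off formula of Ben-David & Eiron (1998, Theorem 8) states that $|\mathcal C|\le\sum_{i\le m}\binom{q_m(\mathcal C)}i$. It implies
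$$q_m(\mathcal C)\ge|\mathcal C|^{1/m}-1.$$
In general this is far from tight. The class consisting of the empty set and $s$ singletons requires $s$ queries, however many mistakes are allowed. For classes with a small star number it is nearly tight.

**Theorem 5.** *Let $s=s(\mathcal C)$ and $k=M_{\rm sd}(\mathcal C)$. For every $m\ge k$,*
$$q_m(\mathcal C)\le2s(m+2)\,|\mathcal C|^{1/(m-k+1)}.$$

By Corollary 2, the shift $k-1$ in the exponent is $O(s^2\log^3(s+1))$, independently of $|\mathcal C|$.

**Proof:** Let $W$ be a nonempty version space. A minimal list of labeled examples defining $W$ forms a star, so it has at most $s$ members (Hanneke & Yang, 2015). We can *test* whether the target lies in $W$ by querying these points, predicting the listed labels, and stopping at the first disagreement. A test uses at most $s$ queries. It costs no mistake if it succeeds, and at most one if it fails.

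Fix the decision tree of a learner that makes at most $k$ mistakes and queries only undecided points. Put $t=m-k+1$ and $\rho=|\mathcal C|^{1/t}$. We maintain a node $v$ and a set $S$ of concepts that reach $v$, with the target in $S$. Initially $v$ is the root and $S=\mathcal C$. While $|S|>1$, perform the following round.

Let $v=v_0,v_1,\dots,v_r$ be the path to a leaf along which all predictions are correct. For $j<r$, let $S_j$ be the set of members of $S$ that leave this path at $v_j$. Let $S_r$ be the set of those that reach the leaf, so $|S_r|\le1$.

Collect the nonempty sets $S_j$, in order, into groups. Start a new group whenever adding the next set would bring the current group above $|S|/\rho$ concepts. Each group is then a single $S_j$ or has at most $|S|/\rho$ concepts. Two consecutive groups together have more than $|S|/\rho$, so there are fewer than $2\rho+1$ groups.

Testing the version space of $v_j$ decides whether the target lies in $S_j\cup\dots\cup S_r$. Apply this test at the start of the second group, the third group, and so on, until a test fails or the last group is reached. This finds the group of the target with at most $2\rho s$ queries and at most one mistake. Replace $S$ by the union of this group. There are three cases.

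1. The group is a single $S_j$ with $j<r$. Move $v$ to the child of $v_j$ reached by a mistake. This happens at most $k$ times.
2. The group has at least two sets. Then $|S|$ has dropped by a factor of at least $\rho$ and is still at least 2. This happens at most $t-1$ times.
3. The group is $S_r$ alone. Then all tests succeeded, and the target is identified.

There are at most $k+t-1=m$ mistakes and at most $m+1$ rounds, which gives the bound. □

## 6. Conclusions and open problems

The unbounded advantage of a teacher over a self-directed learner depends on the availability of particular points. A class that can be taught with $s$ examples on every sub-domain can be learned with $O(s^2\log^3 s)$ mistakes by an efficient generic algorithm. The greedy algorithm may need exponentially many. We know of no class for which $M_{\rm sd}$ exceeds $s$.

**Open Problem 1.** *Is $M_{\rm sd}(\mathcal C)=O(s(\mathcal C))$ for every class $\mathcal C$?*

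Theorem 1 is nearly linear in each of $a$ and $b$. A much better dependence may be possible when one of them is fixed.

**Open Problem 2.** *For classes with bounded $b(\mathcal C)$, is $M_{\rm sd}(\mathcal C)$ at most polylogarithmic in $a(\mathcal C)$?*

## Notes

1. Suppose that the concepts and the points are each split into $u$ parts, and that the traces of each part of the concepts on each part of the points form a chain. A chain can be learned with one mistake. Trying the parts of the concepts in turn therefore costs at most $u(u+1)$ mistakes. The proof of Atminas (2017) gives $u\le2^{2^{O(s\log s)}}$.
2. Write $\Phi_m(r)=\sum_{j<m}\binom rj$, and delete a point $y$ from $Y$. Either more than $\Phi_m(|Y|-1)$ traces remain, or more than $\Phi_{m-1}(|Y|-1)$ of them extend to $y$ in both ways. In the first case, recurse on all the remaining traces. In the second, select $y$ and recurse, with $m-1$, on the traces that extend in both ways.
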